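# COHERENT GIBBS SAMPLING IS POLYNOMIALLY HARD AT CONSTANT CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove polynomial query lower bounds for preparing, and even for recognizing, the coherent Gibbs state $|\pi\rangle=\int\sqrt{\pi(x)}\,|x\rangle\,\mathrm dx$ of a well-conditioned log-concave distribution $\pi\propto e^{-f}$ on $\mathbb R^d$. Here $f=\frac1n\sum_i f_i$, and the algorithm has quantum access to the values and gradients of the $f_i$ with polylogarithmically many bits. At condition number 2, and for $n$ up to nearly $\sqrt d$, reaching fidelity $1/d$ with $|\pi\rangle$ takes $\tilde\Omega(n^{5/7}d^{1/7})$ queries, even if arbitrary garbage may be left behind. Already for $n=1$, verifying $|\pi\rangle$ or reflecting about it takes $\tilde\Omega(d^{1/11})$ queries.

For a class of nearly Gaussian targets we obtain an exponential separation: $O(\log^3d)$ classical queries produce a sample, while the coherent state needs $d^{\Omega(1)}$ quantum queries. The proofs use a new lower bound method, which reduces an arbitrary quantum algorithm to a complex Gram matrix of its query points.

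## 1 INTRODUCTION

Sampling from a Gibbs distribution is a basic task in Bayesian inference and statistical physics, and a standard candidate for quantum speedup. We consider targets

$$\pi(x)\propto e^{-f(x)},\qquad f=\frac1n\sum_{i=1}^nf_i,\qquad x\in\mathbb R^d, \tag{1}$$

and count queries to the individual components.

Quantum samplers come in two kinds. *Hybrid* samplers, such as the variance-reduced algorithms of Anonymous (n.d.), run a classical chain and use a quantum subroutine to estimate gradients. *Coherent* samplers use quantum walks, annealing or singular value transformation to prepare

$$|\pi\rangle=\int\sqrt{\pi(x)}\,|x\rangle\,\mathrm dx. \tag{2}$$

This state is also the resource behind quadratic speedups in the spectral gap.

Anonymous (n.d.) motivates the hybrid approach by the obstacles to coherence: discretized dynamics are not reversible, correcting them is expensive, and garbage entangled with a sample cannot be discarded. These are obstacles for particular algorithms. We ask whether coherence itself has a price. The question has become pressing because, at condition number 2, classical sampling takes only $d^{o(1)}$ exact queries (OpenAI, 2026), whereas the known coherent samplers have polynomial dimension dependence.

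We show that polynomial dependence is unavoidable for every coherent sampler (Table 1). A proof has to overcome three difficulties.

1. Samples and minimizers are cheap to compute, so they cannot be the source of hardness. The hard part is erasing the record of how the sample was made.
2. One query returns $d+1$ high-precision numbers, and typical instances differ at almost every query point. The usual search-type arguments give nothing.
3. The algorithm may apply arbitrary unitaries between queries and may leave garbage that depends on $f$.

We perturb a Gaussian potential by smooth isotropic random fields. After averaging over the fields, the contribution of a computational path depends on the query vectors only through their Gram matrix. We show that, up to a controlled factor, interference can do no more than make this Gram matrix *complex*. A geometric lemma then shows that no small complex configuration maintains coherence between distant points.

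Table 1: Summary of results. Earlier results concern $n=1$ and exact oracles. Ours use $\Theta(\log d)$-bit oracles; the theorems give the ranges of $n$ and the dependence on precision.

| Task | Target | Queries |
|---|---|---|
| Classical sampling (OpenAI, 2026) | condition number 2 | $d^{o(1)}$ |
| Classical sampling (Zhou & Suzuki, 2026) | condition number 2 | $\ge e^{\Omega(\log^{1/3}d)}$ |
| Preparation (Childs et al., 2022) | condition number 2 | $\tilde O(d)$ |
| Preparation [Theorem 4.2] | condition number 2 | $\tilde\Omega(n^{5/7}d^{1/7})$ |
| Verification [Theorem 4.3] | condition number 2 | $\tilde\Omega(n^{7/11}d^{1/11})$ |
| Classical sampling [Corollary 4.6] | nearly Gaussian, $n=1$ | $O(\log^3d)$ |
| Preparation [Corollary 4.6] | nearly Gaussian, $n=1$ | $\tilde\Omega(d^{1/14})$ |

We do not claim that the exponents are optimal. Our bounds weaken polynomially with the number of bits and do not cover infinite-precision oracles. For this reason we prove both sides of the exponential separation in one finite-precision model.

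## 2 RELATED WORK

Coherent sampling builds on Szegedy (2004) and Wocjan & Abeyesinghe (2008). For log-concave targets of condition number $\kappa$, Childs et al. (2022) prepare $|\pi\rangle$ with $\tilde O(\sqrt\kappa\,d)$ queries, or with $\tilde O(\sqrt\kappa\,d^{1/4})$ from a warm start. Ozgul et al. (2024) and Leng et al. (2025) treat non-log-concave targets.

For general distributions, coherent sampling would solve statistical zero-knowledge problems (Aharonov & Ta-Shma, 2003). Unconditional query separations come from index erasure (Ambainis et al., 2011; Lindzey & Rosmanis, 2020). There the support is an unstructured set and the density cannot be evaluated cheaply. Our targets are nearly Gaussian, and the oracle supplies their unnormalized log-density. Recent quantum lower bounds for convex optimization (Augustino et al., 2026; Childs, 2026) do not address constant condition number, where optimization is easy.

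The closest hard instances are those of Zhou & Suzuki (2026). They use Gaussian fields with many frequency scales, and a clustering of the query points, against classical samplers. Our fields are similar in spirit, but their argument conditions on a classical transcript, which a quantum algorithm does not have.

We also use the view of quantum algorithms as completely bounded forms (Arunachalam et al., 2019), Chebyshev extrapolation as in the polynomial method (Beals et al., 2001), and the hybrid argument of Bennett et al. (1997). The kernel in Appendix A.1 is a form of the Drury–Arveson kernel (Arveson, 1998), and the operators there imitate Blaschke factors. Our classical sampler combines known ideas: stochastic localization (Eldan, 2013), absorbing estimator noise into Gaussian noise (Das et al., 2023), and Gaussian smoothing with Picard approximation (OpenAI, 2026).

### 2.1 PRELIMINARIES

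**Notation:** The letters $c,C$ denote positive universal constants, and $d$ always exceeds a universal constant. The imaginary unit is $\mathrm i$. The product $u\cdot u'$ is bilinear, and $\langle u,u'\rangle$ is conjugate-linear in $u$. The standard Gaussian measure is $\gamma$.

**Quantum computation:** Fix an integer $b\ge\log_2d$ and the grid $\mathcal X=(2^{-b}\mathbb Z\cap[-2^b,2^b])^d$. For $x\in\mathcal X$ and $i\in[n]$, the oracle is

$$O_f|x\rangle|i\rangle|z\rangle=|x\rangle|i\rangle|z\oplus\mathrm{rd}(f_i(x),\nabla f_i(x))\rangle, \tag{3}$$

where $\mathrm{rd}$ rounds each coordinate to the nearest multiple of $2^{-b}$. Operations independent of $f$ are free, and measurements are deferred. We allow registers of type $L^2(\mathbb R^d)$, so a discretized output may be embedded there by any fixed isometry.

**Metrics:** A classical output is judged by total variation distance $\mathrm{TV}$. A quantum output $\rho$ is judged by its fidelity $\langle\pi|\rho|\pi\rangle$.

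## 3 BACKGROUND

### 3.1 Coherent Sampling Primitives

A *preparation algorithm* outputs one register, in a state $\rho_f$, and discards the others. A *verifier* receives one input register. It must accept $|\pi\rangle$ with probability at least $2/3$, and accept every state orthogonal to $|\pi\rangle$ with probability at most $1/3$. A controlled reflection about $|\pi\rangle$, accurate to a small constant, gives a verifier. Such reflections are what quantum walks supply to annealing algorithms.

### 3.2 Analytic Tools

Bosonic Fock space carries unitary displacement operators $D(u)$ and a unit vector $|0\rangle$ such that

$$\langle0|D(u_r)\cdots D(u_1)|0\rangle=\exp\Big(-\tfrac12\sum_j\|u_j\|^2-\sum_{j<l}\langle u_l,u_j\rangle\Big). \tag{4}$$

**Lemma 3.1** (Rockafellar, 1970, Corollary 16.4.1)**.** *The support function of a nonempty intersection of finitely many closed convex sets is the lower semicontinuous hull of the infimal convolution of their support functions.*

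**Lemma 3.2** (Cauchy–Leray formula; Range, 1986, Chapter IV, §3)**.** *Let $\mathcal D=\{\varrho<0\}\subset\mathbb C^N$ be a bounded convex domain with smooth defining function $\varrho$. If $\Psi$ is holomorphic near $\overline{\mathcal D}$ and $z\in\mathcal D$, then*

$$\Psi(z)=\frac1{(2\pi\mathrm i)^N}\int_{\partial\mathcal D}\Psi(\zeta)\,\frac{\partial\varrho\wedge(\bar\partial\partial\varrho)^{N-1}}{(\partial\varrho(\zeta)\cdot(\zeta-z))^N}.$$

## 4 LOWER BOUNDS FOR COHERENT FINITE-SUM SAMPLING VIA GRADIENT ORACLE

**Assumption 4.1** (Perturbed Gaussian)**.** For a parameter $0<\delta\le1/3$, each component is $f_i(x)=\frac12\|x\|^2+g_i(x)$ with $g_i\in C^2$ and

$$\sup_x\|\nabla^2g_i(x)\|\le\delta,\qquad\|\nabla g_i(0)\|\le\delta\sqrt d,\qquad|g_i(0)|\le\delta d.$$

Every component is then strongly convex with condition number at most 2.

### 4.1 Preparation and Verification

**Theorem 4.2** (Main Theorem for Preparation)**.** *Suppose $n^2\le c\,\delta^2d/b^6$. An algorithm that achieves $\langle\pi|\rho_f|\pi\rangle\ge1/d$ on every instance satisfying Assumption 4.1 makes at least*

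$$c\,n^{5/7}\,(\delta^2d/b^6)^{1/7}$$

*queries in the worst case.*

Thus even a coherent warm start is polynomially expensive.

**Theorem 4.3** (Main Theorem for Verification)**.** *Suppose $n^4\le c\,\delta^2d/b^6$. A verifier for all instances satisfying Assumption 4.1 makes at least $c\,n^{7/11}(\delta^2d/b^6)^{1/11}$ queries in the worst case.*

**Corollary 4.4** (Quantum Walks)**.** *In the setting of Theorem 4.3, suppose a $q$-query circuit block-encodes a Hermitian contraction $D_f$ for every instance. Suppose $D_f$ fixes a unit vector within $1/20$ of $|\pi\rangle$ and is at most $1-\Gamma$ on its orthogonal complement. Then $q/\sqrt\Gamma\ge c\,n^{7/11}(\delta^2d/b^6)^{1/11}$.*

This applies to the Szegedy walk of any reversible chain with the required stationary distribution, however its transitions are implemented. The proofs are in Appendix B.

### 4.2 Separation from Classical Sampling

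**Theorem 4.5** (Classical Sampler)**.** *Let $\delta\ge1/d$ and $b\ge C\log d$. Under Assumption 4.1, a classical algorithm with $O(n\log^3d)$ queries to (3) samples within total variation distance $C(\delta^2\sqrt d+1/d)$ of $\pi$.*

The proof is in Appendix C. Combining it with Theorem 4.2 gives the separation.

**Corollary 4.6.** *Let $n=1$, $\delta=d^{-1/4}/\log d$ and $b=\lceil C\log d\rceil$. Then $O(\log^3d)$ classical queries give a sample with error $o(1)$, while fidelity $1/d$ with $|\pi\rangle$ requires $\tilde\Omega(d^{1/14})$ quantum queries.*

### 4.3 The Key Estimate

Fix an integer $m\ge2$ and $\Delta\in(0,1]$. With small universal constants $c_0,c_1$ and a large one $C_1$, put

$$s=\frac{c_1\Delta}{m^2b},\qquad v=\frac{c_0\delta^2s^2d}{b},\qquad M=\lceil C_1nm^2b\rceil,\qquad\theta=\frac{\sqrt v}{2n}. \tag{5}$$

We always choose $m$ and $\Delta$ so that

$$v\ge256\,nmM. \tag{6}$$

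This forces $s,\delta\ge d^{-1/2}$ and $nm,M,b\le d$. In particular $\log m\le b$.

Let $G=(G_1,\dots,G_n)$ be independent centered Gaussian fields on $\mathbb R^d$ with covariance $s/(s+\frac12\|y-y'\|^2)$. Their spectral measure is the law of $\sqrt{\tau/s}\,\xi$, where $\tau\sim\mathrm{Exp}(1)$ and $\xi\sim\gamma$ are independent. It has all moments, so the fields are smooth.

Let $\alpha\in L^2(\mathbb R^d)$ be the unit vector proportional to $e^{-\|x\|^2/4}\mathbf 1\{\|x\|\le3\sqrt d\}$. Define $Z_G>0$ and a unit vector $\psi_G$ by

$$\sqrt{Z_G}\,\psi_G(x)=\alpha(x)\prod_{i=1}^ne^{-\theta G_i(x/\sqrt d)-\theta^2}. \tag{7}$$

Then $\mathbb EZ_G=1$, and Jensen's inequality gives $\mathbb EZ_G^2\le e^{v/n}\le e^d$. Write $\psi_G^\xi(x)=e^{\mathrm i\xi\cdot x/\sqrt d}\psi_G(x)$.

A *phase query* acts on a finite register with basis labels $(i,y,t,p)\in[n]\times\mathbb R^d\times\mathbb R\times\mathbb R^d$. It multiplies the basis state by

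$$\exp\big(\mathrm i\,[\,tG_i(y)+p\cdot\nabla G_i(y)\,]\big).$$

We require $\|y\|,|t|,\|p\|\le2^{Cb}$, with the universal constant supplied by Lemma B.2.

Let $V_G$ be a product of at most $nm/2$ phase queries and of contractions independent of $G$. It acts on $L^2(\mathbb R^d)$ and a workspace. For $k\ge0$ define

$$P(k)=\mathbb E_{G,\ \xi\sim\mathcal N(0,kI)}\big[Z_G\,\langle\psi_G^\xi,0|V_G|\psi_G^\xi,0\rangle\big]. \tag{8}$$

**Proposition 4.7** (Distant Coherence Is Invisible)**.** *Assume (6). Let $\varphi(w)=\sum_la_le^{-k_lw}$ be a finite sum with $k_l\ge0$. Suppose that on the half-plane $\operatorname{Re}w\ge-d^{-3}$ we have $|\varphi(w)|\le e^M$, and that there $|\varphi(w)|\le e^{-M}$ whenever $|w|\le2\Delta$. Then*

$$\Big|\sum_la_lP(k_l)\Big|\le d^{-2}.$$

Averaging over $\xi$ multiplies the $(x,x')$ entry of the input density matrix by $e^{-k\|x-x'\|^2/2d}$. The function $\varphi$ therefore selects coherence between distant points, and the proposition says that the circuit cannot see it. We prove it in Appendix A.

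## REFERENCES

D. Aharonov and A. Ta-Shma. Adiabatic quantum state generation and statistical zero knowledge. *STOC*, 2003.

A. Ambainis, L. Magnin, M. Roetteler, and J. Roland. Symmetry-assisted adversaries for quantum state generation. *CCC*, 2011.

Anonymous. Faster sampling from Gibbs distributions with quantum variance reduction. Manuscript under review, n.d.

S. Arunachalam, J. Briët, and C. Palazuelos. Quantum query algorithms are completely bounded forms. *SIAM J. Comput.*, 2019.

W. Arveson. Subalgebras of C\*-algebras III: Multivariable operator theory. *Acta Math.*, 1998.

B. Augustino, S. Chakrabarti, E. Fontana, D. Herman, J. L. Kim, G. Ozgul, and N. Voronova. Near-optimal quantum lower bounds for convex optimization via Fourier rank. arXiv:2609.09035, 2026.

R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. *J. ACM*, 2001.

C. Bennett, E. Bernstein, G. Brassard, and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 1997.

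A. M. Childs. Quantum lower bounds for convex optimization and real matrix-vector query problems. arXiv:2609.05679, 2026.

A. M. Childs, T. Li, J.-P. Liu, C. Wang, and R. Zhang. Quantum algorithms for sampling log-concave distributions and estimating normalizing constants. *NeurIPS*, 2022.

A. Das, D. Nagaraj, and A. Raj. Utilising the CLT structure in stochastic gradient based sampling. *COLT*, 2023.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

A. Gilyén, Y. Su, G. H. Low, and N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019.

S. Jordan. Fast quantum algorithm for numerical gradient estimation. *Phys. Rev. Lett.*, 2005.

J. Leng, Z. Ding, Z. Chen, and L. Lin. Operator-level quantum acceleration of non-logconcave sampling. arXiv preprint, 2025.

N. Lindzey and A. Rosmanis. A tight lower bound for non-coherent index erasure. *ITCS*, 2020.

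OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.

G. Ozgul, X. Li, M. Mahdavi, and C. Wang. Stochastic quantum sampling for non-logconcave distributions and estimating partition functions. *ICML*, 2024.

R. M. Range. *Holomorphic Functions and Integral Representations in Several Complex Variables*. Springer, 1986.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

M. Szegedy. Quantum speed-up of Markov chain based algorithms. *FOCS*, 2004.

P. Wocjan and A. Abeyesinghe. Speedup via quantum sampling. *Phys. Rev. A*, 2008.

H. Zhou and T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.

## A PROOF OF THE KEY ESTIMATE

### A.1 Complex Configurations

For $u,u'\in\mathbb C^r$ define

$$w(u,u')=\tfrac12\|u\|^2+\tfrac12\|u'\|^2-\langle u,u'\rangle,\qquad K(u,u')=\frac{s}{s+w(u,u')}.$$

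Then $\operatorname{Re}w=\frac12\|u-u'\|^2$, and on real vectors $K$ is the covariance of $G_i$.

We have $K=\int_0^\infty e^{-\tau}e^{-\tau w/s}\mathrm d\tau$. For $\tau>0$, $e^{-\tau w/s}$ is the Gram kernel of a family of coherent states, so it is strictly positive definite. Hence $K(u,u')=\langle\phi_u,\phi_{u'}\rangle$ for linearly independent unit vectors $\phi_u$ that depend smoothly on $u$.

**Lemma A.1.** *Let $x,x',y_1,p_1,\dots,y_q,p_q\in\mathbb C^r$ with $q\le m$. Suppose every $t_j$ and every $\langle y_j,p_j\rangle$ is real. Put*

$$\Lambda_j=t_j\phi_{y_j}+\frac{\mathrm d}{\mathrm d\epsilon}\Big|_{\epsilon=0}\phi_{y_j+\epsilon p_j},\qquad R=\sum_j\Lambda_j-\mathrm i\theta(\phi_x-\phi_{x'}),$$

*with $\epsilon$ real. If $|w(x,x')|\ge\Delta$, then $\|R\|^2\ge\theta^2/(8m)$.*

*Proof.* We isolate a cluster that contains $x$ but not $x'$. The coefficients in that cluster have an imaginary part that cannot cancel.

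*Step 1: contractions.* For any point $a$,

$$w(u,a)+w(a,u')=w(u,u')+\langle u-a,u'-a\rangle. \tag{9}$$

Since $\|u-a\|^2\le2|w(u,a)|$, this shows that $|w|^{1/2}$ satisfies the triangle inequality. On the span of the $\phi_u$, define linear maps

$$W_a\phi_u=w(a,u)\phi_u,\qquad L_a\phi_u=\phi_u\otimes(u-a),\qquad\sigma(\phi_u)=1.$$

Adding $s$ to (9) and multiplying by $K(u,u')$ gives, for every $F$ in the span,

$$2\operatorname{Re}\langle F,W_aF\rangle+s\|F\|^2=s|\sigma(F)|^2+\|L_aF\|^2. \tag{10}$$

Let $E_a=s(s+W_a)^{-1}$ and $B_a=1-E_a=W_aE_a/s$. These operators commute for different $a$. Applying (10) to $E_aF$ yields

$$\|F\|^2-\|B_aF\|^2\ge|\sigma(E_aF)|^2. \tag{11}$$

So $\|B_a\|\le1$ and $\|E_a\|\le2$.

*Step 2: distant points.* Let $F=E_aE_{a'}F_0$ with $\|F_0\|=1$. Both $(s+W_a)F$ and $(s+W_{a'})F$ have norm at most $2s$. Hence (10) gives $\|L_aF\|^2\le4s\|F\|$. By (9),

$$w(a',a)F=(s+W_{a'})F-(s+W_a)F+(1\otimes\langle a'-a|)L_aF.$$

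Thus $X=|w(a,a')|\,\|F\|$ satisfies $X\le4s+\sqrt{8sX}\le8s+X/2$. We conclude that

$$\|E_aE_{a'}\|\le16s/|w(a,a')|. \tag{12}$$

*Step 3: a cut.* To each of the $q+2\le2m$ points $a$ among $x,x',y_1,\dots,y_q$, assign the radius $r_a=|w(x,a)|^{1/2}$. Apply the weak-type maximal inequality to the counting measure of these radii. It gives $r_*\in(0,\sqrt\Delta)$ such that every interval $[r_*-h,r_*+h]$ contains at most $Cmh/\sqrt\Delta$ radii. On either side of $r_*$, the $j$-th nearest radius is therefore at distance at least $j\sqrt\Delta/(Cm)$.

Let $S$ list the points with $r_a<r_*$, and let $S'$ list the others. Then $x\in S$ and $x'\in S'$. For $S=(a_1,a_2,\dots)$ put

$$P_S=1-\prod_jB_{a_j}=\sum_jE_{a_j}B_{a_{j-1}}\cdots B_{a_1},$$

and define $P_{S'}$ likewise. By (12), the triangle inequality and (5),

$$\|P_{S'}P_S\|\le\frac{Csm^2}{\Delta}\sum_{j,l\le2m}\frac1{(j+l)^2}\le\frac{Csm^2\log m}{\Delta}\le\frac12.$$

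*Step 4: the imaginary part.* By (11), telescoping and Cauchy–Schwarz, the functional $\sigma P_S$ has norm at most $\sqrt{2m}$. Extend it, and the operators $P_S,P_{S'}$, to the closed span.

Because $\langle y_j,p_j\rangle$ is real, $w(y_j,y_j+\epsilon p_j)=\epsilon^2\|p_j\|^2/2$. For $y_j\in S$ this gives $P_S\phi_{y_j+\epsilon p_j}=(1+O(\epsilon^2))\phi_{y_j+\epsilon p_j}$. Consequently $P_S\Lambda_j=\Lambda_j$ and $\sigma P_S\Lambda_j=t_j$.

Split $R=R_S+R_{S'}$ according to the cut. Then $P_SR_S=R_S$, $P_{S'}R_{S'}=R_{S'}$ and $\operatorname{Im}\sigma P_SR_S=-\theta$. Since $1-P_{S'}$ is a contraction,

$$\|R\|\ge\|(1-P_{S'})R\|=\|R_S-P_{S'}P_SR_S\|\ge\tfrac12\|R_S\|\ge\frac{\theta}{2\sqrt{2m}}.\qquad\square$$

### A.2 From Exponentials to Holomorphic Functions

**Lemma A.2.** *Let $\mathcal C\subset\mathbb C^N$ be compact, convex and contained in the ball of radius $R_0\ge2$. Let $\omega$ be a complex measure with finite support in $\mathcal C$ such that*

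$$\Big|\int e^{\mu\cdot\zeta}\,\mathrm d\omega(\zeta)\Big|\le\max_{\zeta\in\mathcal C}|e^{\mu\cdot\zeta}|\qquad\text{for all }\mu\in\mathbb C^N. \tag{13}$$

*If $0<\epsilon\le1$ and $\Psi$ is holomorphic on the $\epsilon$-neighborhood $\mathcal C_\epsilon$ of $\mathcal C$, then*

$$\Big|\int\Psi\,\mathrm d\omega\Big|\le(NR_0/\epsilon)^{CN}\sup_{\mathcal C_\epsilon}|\Psi|.$$

*Proof.* Convolve $\operatorname{dist}(\cdot,\mathcal C)-\epsilon/2$ with a smooth product mollifier supported in the ball of radius $\epsilon/4$. The result $\varrho$ is convex and 1-Lipschitz, has second partial derivatives $O(\sqrt N/\epsilon)$, and is at most $-\epsilon/4$ on $\mathcal C$. It is thus a defining function for the convex domain $\mathcal D=\{\varrho<0\}$, whose closure lies in $\mathcal C_\epsilon$.

For $\zeta\in\partial\mathcal D$ put $\ell(z)=\partial\varrho(\zeta)\cdot(\zeta-z)$. Convexity gives $2\operatorname{Re}\ell(z)\ge\varrho(\zeta)-\varrho(z)\ge\epsilon/4$ on $\mathcal C$. By (13),

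$$\Big|\int\ell^{-N}\mathrm d\omega\Big|=\Big|\int_0^\infty\frac{\tau^{N-1}}{(N-1)!}\int e^{-\tau\ell}\,\mathrm d\omega\,\mathrm d\tau\Big|\le(8/\epsilon)^N.$$

Now integrate Lemma 3.2 against $\omega$. The form in its numerator has density at most $(2N/\epsilon)^{CN}$ with respect to surface measure. By convexity, $\partial\mathcal D$ has area at most that of a sphere of radius $R_0+1$. $\square$

### A.3 Proof of Proposition 4.7

*Step 1: paths.* Partition the support of $\alpha$ into finitely many cells. In the factors $e^{-\theta G_i}$ and $e^{\mathrm i\xi\cdot x/\sqrt d}$, replace each point by a representative of its cell. Our bound will not depend on the partition. The original claim then follows by refining the partition and using dominated convergence, since suprema of the $G_i$ over a ball have all exponential moments.

From now on $x,x'$ denote representatives divided by $\sqrt d$, and $\Pi_x$ projects onto the corresponding cell. Let $V_0,\dots,V_T$ be the contractions between the $T\le nm/2$ queries. A *path* is a tuple $(x,q_1,\dots,q_T,x')$ with labels $q_j=(i_j,y_j,t_j,p_j)$. Writing $\Pi_{q_j}$ for the projection onto a label, its amplitude is

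$$\mathrm{amp}=\langle\alpha,0|\Pi_{x'}V_T\Pi_{q_T}\cdots V_1\Pi_{q_1}V_0\Pi_x|\alpha,0\rangle.$$

By independence of the fields,

$$\sum_la_lP(k_l)=\sum_{\text{paths}}\mathrm{amp}\cdot\varphi(w(x,x'))\prod_{i=1}^n\Phi_i, \tag{14}$$

where

$$\Phi_i=\mathbb E\exp\Big(-\theta G_i(x)-\theta G_i(x')-2\theta^2+\mathrm i\sum_{j:\,i_j=i}\big[t_jG_i(y_j)+p_j\cdot\nabla G_i(y_j)\big]\Big).$$

Call a function of the path *admissible* if it has the form

$$\langle\beta'(x'),\,A_T(q_T)\cdots A_1(q_1)\,\beta(x)\rangle,$$

where all vectors and operators have norm at most one on some Hilbert space. Tensor products show that a product of admissible functions is admissible. Moreover,

$$\Big|\sum_{\text{paths}}\mathrm{amp}\cdot F\Big|\le1\qquad\text{for admissible }F. \tag{15}$$

Indeed, the sum is a matrix element of the circuit with the contractions $\sum_q\Pi_q\otimes A_j(q)$ in place of the queries.

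The indicator of a fixed sequence $(i_1,\dots,i_T)$ is admissible. So is each $\Phi_i$. To see this, use the $L^2$ space of the law of $G_i$, in which $e^{-\theta G_i(x)-\theta^2}$ is a unit vector and the phases act unitarily.

*Step 2: Gram coordinates.* Fix $(i_1,\dots,i_T)$. Call $i$ *light* if it occurs at most $m$ times. At least $n/2$ indices are light.

For each light $i$, form an ordered list: first $x$, then the pairs $y_j,p_j$ with $i_j=i$ in time order, then $x'$. Let $\zeta$ collect the upper triangles of the Gram matrices of these lists, together with the corresponding $t_j$. The three entries involving only $x,x'$ are recorded once. Thus $\zeta$ has $N=O(nm^2)$ coordinates.

Call the coordinates $t_j$, $\langle y_j,p_j\rangle$ and the diagonal entries *local*. Each depends on a single entry of the path. Choose $R_1=2^{O(b)}$ bounding them on all paths. Define closed convex subsets of $\mathbb C^N$:

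- $\mathcal K_0$ requires every local coordinate to lie in the real interval $[-R_1,R_1]$.
- $\mathcal K_i$, for light $i$, requires the $i$-th triangle to be the upper triangle of a Hermitian positive semidefinite matrix.

Their intersection $\mathcal C$ is compact, has radius $2^{O(b)}$, and contains $\zeta$ for every path. Let $\omega$ place the mass $\mathrm{amp}\cdot\prod_{i\text{ not light}}\Phi_i$ at $\zeta$, for each path with the fixed index sequence.

*Step 3: $\omega$ satisfies (13).* Write $h_{\mathcal K}(\mu)=\sup_{\zeta\in\mathcal K}\operatorname{Re}\mu\cdot\zeta$. We claim that $\exp(\mu\cdot\zeta-h_{\mathcal K}(\mu))$ is admissible whenever $\mathcal K$ is one of the sets above and $h_{\mathcal K}(\mu)<\infty$.

For $\mathcal K_0$, finiteness forces $\mu$ to be supported on local coordinates. The function is then a product of scalars of modulus at most one, each depending on one entry of the path.

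For the cone $\mathcal K_i$, finiteness forces $h_{\mathcal K_i}(\mu)=0$ and forces $\mu$ to be supported on the $i$-th triangle. Define a Hermitian matrix by $H_{jj}=-2\operatorname{Re}\mu_{jj}$ and $H_{jl}=-\mu_{jl}$ for $j<l$. For every positive semidefinite matrix $(\zeta_{jl})$,

$$\sum_{j,l}H_{jl}\zeta_{jl}=-2\operatorname{Re}\mu\cdot\zeta\ge0.$$

Hence $H\succeq0$, and we can write $H_{jl}=\langle u_l,u_j\rangle$. If $z_1,\dots,z_r\in\mathbb R^d$ is the $i$-th list on a path, then (4) gives

$$e^{\mu\cdot\zeta}=e^{\mathrm i\sum_j\operatorname{Im}(\mu_{jj})\|z_j\|^2}\,\langle0|D(u_r\otimes z_r)\cdots D(u_1\otimes z_1)|0\rangle.$$

This is admissible because the list is in time order. The claim follows.

By (15), every decomposition $\mu=\sum_i\mu_i$ now gives $|\int e^{\mu\cdot\zeta}\mathrm d\omega|\le\exp\sum_ih_{\mathcal K_i}(\mu_i)$, where $i$ ranges over $0$ and the light indices. The left side is continuous in $\mu$, so Lemma 3.1 gives (13).

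*Step 4: the integrand on $\mathcal C$.* Fix a light $i$. Use the vectors $\Lambda_j$ of Lemma A.1 for its queries, and put $A=\sum_j\Lambda_j$. The Gaussian moment formula gives

$$\log\Phi_i=\theta^2\big(\langle\phi_x,\phi_{x'}\rangle-1\big)-\tfrac12\sum_j\|\Lambda_j\|^2-\sum_{j<l}\langle\Lambda_j,\Lambda_l\rangle-\mathrm i\theta\big(\langle\phi_x,A\rangle+\langle A,\phi_{x'}\rangle\big). \tag{16}$$

Every inner product here has its earlier argument first. Expanding it by differentiating $K$ expresses it as a polynomial of bounded degree in the coordinates of $\zeta$ and in quantities $1/(s+w(a,a'))$. Each such $w(a,a')$ is a linear function of $\zeta$. This defines a holomorphic extension of $\Phi_i$ near $\mathcal C$.

At a point of $\mathcal C$, realize the $i$-th matrix as the Gram matrix of complex vectors. The local coordinates are real, so the same expansion shows that (16) holds for these vectors. Taking real parts,

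$$\log|\Phi_i|=-\tfrac{\theta^2}2\|\phi_x-\phi_{x'}\|^2-\tfrac12\|A\|^2+\theta\operatorname{Im}\langle\phi_x-\phi_{x'},A\rangle=-\tfrac12\|A-\mathrm i\theta(\phi_x-\phi_{x'})\|^2.$$

Hence $\Phi=\prod_{i\text{ light}}\Phi_i$ satisfies $|\Phi|\le1$ on $\mathcal C$. Where $|w(x,x')|\ge\Delta$, Lemma A.1 and (6) give

$$|\Phi|\le\exp\Big(-\frac n2\cdot\frac{\theta^2}{16m}\Big)=\exp\Big(-\frac v{128nm}\Big)\le e^{-2M}.$$

*Step 5: conclusion.* Within distance $s/10$ of $\mathcal C$, every denominator $s+w(a,a')$ has modulus at least $s/2$. There the gradient of $\log\Phi$ is at most $2^{O(b)}$. We can therefore choose $\epsilon=2^{-O(b)}$ so that moving a distance $\epsilon$ from $\mathcal C$ changes $\log\Phi$ by at most $1$, and changes $w(x,x')$ by at most $\min\{\Delta,d^{-3}\}$.

Consider a point of $\mathcal C_\epsilon$. If its nearest point in $\mathcal C$ has $|w(x,x')|<\Delta$, then $|\varphi|\le e^{-M}$ and $|\Phi|\le e$. Otherwise $|\varphi|\le e^M$ and $|\Phi|\le e^{1-2M}$. In both cases $|\varphi\Phi|\le e^{1-M}$.

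Apply Lemma A.2 and sum over the $n^T$ index sequences. The modulus of (14) is at most

$$n^T\,2^{O(Nb)}\,e^{1-M}\le e^{Cnm^2b-M}.$$

The constant $C$ does not depend on $C_1$. For large $C_1$ the bound is at most $d^{-2}$. $\square$

## B PROOFS OF THE LOWER BOUNDS

### B.1 The Hard Instances

Fix a smooth radial cutoff $\chi$ that equals $1$ on the unit ball and $0$ outside radius $2$, with gradient and Hessian norms bounded by universal constants. Define

$$f_i(x)=\tfrac12\|x\|^2+\sqrt v\;\chi\Big(\frac{x}{2^b\sqrt d}\Big)\,G_i\Big(\frac x{\sqrt d}\Big). \tag{17}$$

The cutoff equals $1$ on $\mathcal X$ and on the support of $\alpha$. Call $G$ *good* if

$$\|\nabla^jG_i(y)\|\le C_2\sqrt{db}\,s^{-j/2}\qquad\text{for all }i\in[n],\ j\in\{0,1,2\},\ \|y\|\le2^{b+1},$$

where $C_2$ is a large universal constant.

**Lemma B.1.** *We have $\mathbb E[Z_G\mathbf 1\{G\text{ not good}\}]\le e^{-cd}$. For good $G$:*

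1. *The instance (17) satisfies Assumption 4.1 with $\delta/2$ in place of $\delta$.*
2. *Its Gibbs state is within $e^{-cd}$ of $\psi_G$.*
3. *The density $\psi_G^2$ gives mass at most $e^{-cd}$ to every ball of radius $\sqrt d/2$.*

*Proof.* Consider the process $s^{j/2}\partial_u^jG_i(y)$, indexed by $y$ and a unit vector $u$. The spectral measure shows that its variance is $O(1)$ and that its canonical metric is at most $C(\|y-y'\|/\sqrt s+\|u-u'\|)$. Its covering numbers at scale $\epsilon\le1$ are therefore at most $(2^{Cb}/\epsilon)^{2d}$.

Dudley's bound and Gaussian concentration show that $G$ is good except with probability $6ne^{-2d}$. The first claim follows from Cauchy–Schwarz and $\mathbb EZ_G^2\le e^d$.

For good $G$, the product rule gives $\|\nabla^jg_i\|\le C\sqrt{vdb}\,(sd)^{-j/2}$ for $j\le2$. By (5), this proves item 1 when $c_0$ is small.

The Gibbs distribution is then $\frac23$-strongly log-concave, with mode within $\sqrt d/2$ of the origin. Its mass outside radius $3\sqrt d$ is at most $e^{-cd}$, which proves item 2.

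Finally, $\frac43$-smoothness bounds its density by $(2/(3\pi))^{d/2}$. A ball of radius $\sqrt d/2$ has volume at most $(\pi e/2)^{d/2}$. The product is $(e/3)^{d/2}$, which proves item 3. $\square$

### B.2 Removing the Rounding

**Lemma B.2.** *Let $U_f$ be a unitary circuit with $Q\le d$ queries to (3). There are a random table $\mathbf e$, independent of $G$, and a unitary circuit $\tilde U$ with $2Q$ phase queries whose other gates depend only on $\mathbf e$, with the following property.*

*For each good $G$, one can couple $\mathbf e$ with a random instance $f^*$ that satisfies Assumption 4.1 and has Gibbs state within $O(d^{-2})$ of $\psi_G$. For every fixed unit vector $\phi$,*

$$\mathbb E\,\big\|\tilde U(\phi\otimes|0\rangle)-(U_{f^*}\phi)\otimes|0\rangle\big\|=O(d^{-2}).$$

*Proof.* Put $\eta=2^{-6b}$. For $(i,x)\in[n]\times\mathcal X$, draw independent uniform vectors $\mathbf e_{i,x}\in[-\eta,\eta]^{1+d}$. Any such table defines a perturbed instance, obtained by adding to $f_i(z)$ the function

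$$\sum_{x\in\mathcal X}\chi\big(2^{b+3}(z-x)\big)\;\mathbf e_{i,x}\cdot(1,z-x).$$

The summands have disjoint supports. The sum and its first two derivatives are $O(\sqrt d\,\eta4^b)=O(d^{-3})$. So the perturbed instance satisfies Assumption 4.1 and has Gibbs state within $O(d^{-2})$ of $\psi_G$. Its value and gradient at a grid point are shifted by exactly $\mathbf e_{i,x}$.

Call $(i,x)$ *fragile* if one of these shifted coordinates lies within $\eta d^{-7}$ of a rounding threshold. Given $G$, pairs are fragile independently, each with probability at most $2d^{-6}$.

Resample each fragile entry from its law conditioned on not being fragile. Let $f^*$ be the instance defined by the new table. Each new entry has the same conditional law whether or not it was resampled. Hence $f^*$ is independent of the fragile set.

We simulate a query at $(i,x)$ as in Jordan (2005). Apply one phase query at $y=x/\sqrt d$, with $(t,p)$ in uniform superposition over a product grid, and take inverse Fourier transforms. This performs phase estimation on all coordinates of $(G_i(y),\nabla G_i(y))$. For good $G$ these coordinates are bounded by $2^{O(b)}$. Labels of size $2^{O(b)}$ therefore give accuracy $\eta d^{-8}$ in all coordinates, except with probability $d^{-6}$.

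From the estimate, compute the value and gradient of (17), add $\mathbf e_{i,x}$, round, and XOR the result into the answer register. Then undo the estimation with a second phase query.

On pairs that are not fragile, this agrees with $O_{f^*}$ up to $O(d^{-3})$ in norm. The run of $U_{f^*}$ is independent of the fragile set. At each query, its component on fragile pairs thus has expected norm $O(d^{-3})$. Replacing the $Q\le d$ queries one at a time proves the claim. $\square$

In both proofs below we suppose $Q\le nm/8$. Then $\tilde U$ and $\tilde U^\dagger$ together make at most $nm/2$ phase queries. Proposition 4.7 holds for each $\mathbf e$, so it also holds for the average $\bar P(k)$ of (8) over $\mathbf e$.

### B.3 Proof of Theorem 4.2

Put $k=24\log d$ and $\Delta=1/(8k)\ge c/b$. By (5), condition (6) holds whenever $m^7\le c'\delta^2d/(n^2b^6)$, for a small constant $c'$. Take the largest such integer $m$. The hypothesis on $n$ ensures $m\ge2$. It suffices to rule out $Q\le nm/8$.

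Let $\tilde U$ simulate the preparation algorithm inside the workspace. Put

$$V_G=\tilde U^\dagger\,\mathrm{SWAP}\,\tilde U,$$

where SWAP exchanges the algorithm's output with the register holding $\psi_G$. Then $\langle\psi_G,0|V_G|\psi_G,0\rangle$ is the fidelity of the simulated output with $\psi_G$. Lemmas B.1 and B.2 give

$$\bar P(0)\ge1/d-O(d^{-2}).$$

Take $\varphi(w)=(1-e^{-kw})^M=\sum_la_le^{-k_lw}$. For $|w|\le2\Delta$ we have $|1-e^{-kw}|\le e^{1/4}-1<1/e$. For $\operatorname{Re}w\ge-d^{-3}$ we have $|1-e^{-kw}|\le e$. Proposition 4.7 therefore gives $|\sum_la_l\bar P(k_l)|\le d^{-2}$.

Let $X_1,X_2$ be the positions of the two swapped registers, with $X_1$ the register holding $\psi_G$. The phase $e^{\mathrm i\xi\cdot X_1/\sqrt d}$ commutes with $\tilde U$. Conjugating SWAP by it gives $\mathrm{SWAP}\,e^{\mathrm i\xi\cdot(X_1-X_2)/\sqrt d}$. Hence $\bar P(0)-\sum_la_l\bar P(k_l)$ is obtained from $\bar P(0)$ by inserting, just before the swap, the multiplier

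$$1-\varphi\big(\|X_1-X_2\|^2/2d\big).$$

This multiplier lies in $[0,1]$. When $\|X_1-X_2\|\ge\sqrt d/2$, it is at most $Me^{-k/8}\le d^{-2}$. It acts on the product state $\psi_G\otimes\tilde U|0\rangle$. For good $G$, that state gives the event $\|X_1-X_2\|<\sqrt d/2$ probability at most $e^{-cd}$, by Lemma B.1. The remaining $G$ contribute at most $e^{-cd}$.

The difference is therefore $O(d^{-2})$. So $\bar P(0)=O(d^{-2})$, a contradiction. $\square$

### B.4 Proof of Theorem 4.3

Put $\Delta=1/(12800M)$. Condition (6) now holds whenever $m^{11}\le c'\delta^2d/(n^4b^6)$. Take the largest such $m$, which is at least $2$, and suppose $Q\le nm/8$.

Let $\tilde U$ simulate the verifier, and put $V_G=\tilde U^\dagger\Pi_{\rm acc}\tilde U$, where $\Pi_{\rm acc}$ projects onto acceptance. Lemmas B.1 and B.2 give $\bar P(0)\ge2/3-o(1)$.

A verifier accepts a state of overlap $\beta$ with its target with probability at most $(|\beta|+3^{-1/2})^2\le1/3+3|\beta|$. For good $G$ and independent $X,X'\sim\psi_G^2$,

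$$\mathbb E_\xi|\langle\psi_G,\psi_G^\xi\rangle|^2=\mathbb E\,e^{-k\|X-X'\|^2/2d}\le e^{-k/8}+e^{-cd}.$$

Thus $0\le\bar P(k)\le1/3+3e^{-4}+o(1)\le2/5$ for every $k\ge64$.

Let $k_0,\dots,k_M$ be the extremal points of the degree-$M$ Chebyshev polynomial on $[64,576M^2]$. Let $\nu_l$ be the value at $0$ of the $l$-th Lagrange basis polynomial for these points. The $\nu_l$ alternate in sign, so interpolating the Chebyshev polynomial gives

$$\sum_l|\nu_l|=\cosh\Big(M\log\frac{3M+1}{3M-1}\Big)\le\cosh(\log2)=\frac54.$$

Take $\varphi(w)=1-\sum_l\nu_le^{-k_lw}$. On $\operatorname{Re}w\ge-d^{-3}$ we have $|e^{-k_lw}|\le2$, so $|\varphi|\le7/2\le e^M$.

Interpolation is exact through degree $M$, so the Taylor coefficients of $\varphi$ vanish through that degree. If also $|w|\le2\Delta$, then $|k_lw|\le0.09M$, and

$$|\varphi(w)|\le\frac52\cdot\frac{(0.09M)^{M+1}}{(M+1)!}\le e^{-M}.$$

Proposition 4.7 gives $\bar P(0)\le\frac54\cdot\frac25+d^{-2}=\frac12+d^{-2}$, a contradiction. $\square$

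### B.5 Proof of Corollary 4.4

An even real polynomial of degree $r$, bounded by $1$ on $[-1,1]$, can be applied to a block-encoded Hermitian operator with $O(r)$ uses of the encoding (Gilyén et al., 2019). A rescaled Chebyshev polynomial of even degree $O(\Gamma^{-1/2})$ is such a polynomial, equals $1$ at $1$, and has modulus at most $1/20$ on $[0,1-\Gamma/2]$.

Applying it to $(I+D_f)/2$ block-encodes an operator within $1/10$ of $|\pi\rangle\langle\pi|$. Accepting when the ancillas return to zero gives a verifier with $O(q/\sqrt\Gamma)$ queries. Theorem 4.3 applies. $\square$

## C PROOF FOR THE CLASSICAL SAMPLER

Throughout, $\xi,\xi',\mathsf N$ are independent standard Gaussian vectors.

**Lemma C.1.** *Let $\nu\propto e^{-\|z\|^2/2-h(z)}$ with $\|\nabla^2h\|\le\lambda\le1/3$ and $\|\nabla h(0)\|\le\lambda\sqrt d$. Let $\mu$ be a probability measure on $[0,1]$ whose moments all differ from those of the uniform measure by at most $\epsilon$. Put*

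$$Y_\mu=\xi-\int\nabla h\big(\rho\xi+\sqrt{1-\rho^2}\,\xi'\big)\,\mathrm d\mu(\rho).$$

*Then $\mathrm{TV}(\nu,\gamma)\le C\lambda\sqrt d$ and $\mathrm{TV}(\mathrm{Law}(Y_\mu+\mathsf N),\nu*\gamma)\le C\lambda(\lambda+\epsilon)\sqrt d$.*

*Proof.* The $L^2$ norm of $\nabla h$ under either $\nu$ or $\gamma$ is at most $C\lambda\sqrt d$. The Gaussian log-Sobolev, Pinsker and Talagrand inequalities give the same bound for $\mathrm{TV}(\nu,\gamma)$ and $W_2(\nu,\gamma)$.

We will use that an $L^2$ distance between two random vectors bounds their total variation distance after $\mathsf N$ is added to each.

Choose $z_0\sim\nu$ with $\|z_0-\xi'\|_{L^2}\le C\lambda\sqrt d$, with the pair $(z_0,\xi')$ independent of $\xi$. Hamiltonian dynamics started at $(z_0,\xi)$ keeps $z_t\sim\nu$ and satisfies

$$z_t=z_0\cos t+\xi\sin t-\int_0^t\sin(t-r)\nabla h(z_r)\,\mathrm dr.$$

Hence $\|z_t-\xi'\cos t-\xi\sin t\|_{L^2}\le C\lambda\sqrt d$ for $t\le\pi/2$. Substitute this estimate back into the integral and set $\rho=\sin r$. We obtain

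$$\|z_{\pi/2}-Y_{\rm unif}\|_{L^2}\le C\lambda^2\sqrt d.$$

Let $\bar Y_\mu=\mathbb E[Y_\mu\mid\xi]$. Averaging over $\xi'$ multiplies the degree-$k$ Hermite component of $\nabla h$ by $\rho^k$. Therefore

$$\|\bar Y_\mu-\bar Y_{\rm unif}\|_{L^2}\le C\epsilon\lambda\sqrt d.$$

Given $\xi$, the vector $W=Y_\mu-\bar Y_\mu$ is a centered $\lambda$-Lipschitz function of $\xi'$. So $\mathbb Ee^{a\cdot W}\le e^{\lambda^2\|a\|^2/2}$ for every $a$. With an independent copy $W'$,

$$1+\chi^2(W+\mathsf N\,\|\,\gamma)=\mathbb Ee^{W\cdot W'}\le\mathbb Ee^{\lambda^2\|W\|^2/2}=\mathbb Ee^{\lambda\mathsf N\cdot W}\le(1-\lambda^4)^{-d/2}.$$

By $\mathrm{KL}\le\log(1+\chi^2)$ and Pinsker's inequality, $Y_\mu+\mathsf N$ and $\bar Y_\mu+\mathsf N$ are within $\lambda^2\sqrt d$ in total variation. The same holds for the uniform measure in place of $\mu$. The triangle inequality finishes the proof. $\square$

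**Proof of Theorem 4.5.**

*Quadrature.* We first construct $\mu$ with $O(\log^2d)$ atoms and $\epsilon=d^{-2}$. On each interval $[1-2^{-l},1-2^{-l-1}]$ with $0\le l\le C\log d$, use Gauss–Legendre quadrature with $r=\lceil C\log d\rceil$ nodes. Put the remaining mass at $1$.

The disc with the same midpoint as such an interval and three times its radius lies in the unit disc. Every $\rho^k$ is therefore within $O(3^{-2r})$ of a polynomial of degree less than $2r$ on that interval, uniformly in $k$. This gives the required accuracy.

*Localization.* Let $g=\frac1n\sum_ig_i$ and

$$\pi_{j,y}(x)\propto\exp\big(-2^j\|x\|^2/2+y\cdot x-g(x)\big),$$

so that $\pi_{0,0}=\pi$. If $X\sim\pi_{j,y}$ and $y'=y+2^jX+2^{j/2}\mathsf N$, Bayes' rule shows that $X$ given $y'$ has law $\pi_{j+1,y'}$. Iterating this transition from $y_0=0$ therefore preserves $\mathbb E\,\pi_{j,y_j}=\pi$.

At stage $j$ put $\lambda_j=2^{-j}\delta$. In coordinates $x=x_j+2^{-j/2}z$, the law $\pi_{j,y_j}$ has the form in Lemma C.1, with

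$$\nabla h(z)=2^{-j/2}\big(2^jx_j-y_j+\nabla g(x_j+2^{-j/2}z)\big),\qquad\|\nabla^2h\|\le\lambda_j.$$

Find a center $x_j$ with $\|\nabla h(0)\|\le\lambda_j\sqrt d$ by iterating the contraction $x\mapsto2^{-j}(y_j-\nabla g(x))$ from $0$. Then set

$$y_{j+1}=y_j+2^jx_j+2^{j/2}(Y_\mu+\mathsf N).$$

At stage $J=\lceil2\log_2d\rceil$, output $x_J+2^{-J/2}\mathsf N$. By Lemma C.1, the total error is at most

$$C\sum_{j<J}\lambda_j(\lambda_j+d^{-2})\sqrt d+C\lambda_J\sqrt d\le C(\delta^2\sqrt d+1/d).$$

*Cost and precision.* Abort if any Gaussian vector drawn has norm above $d$. This has probability $O(1/d)$. Otherwise every point encountered has norm $d^{O(1)}$, so it lies in the range of the oracle when $b\ge C\log d$.

Each evaluation of $\nabla g$ costs $n$ queries and has error $O(\sqrt d\,2^{-b})$. For large $C$, the contraction still finds $x_j$ in $O(\log d)$ steps, and rounding changes each $Y_\mu$ by at most $d^{-2}$. Rounding thus adds $O(J/d^2)$ to the error. There are $O(\log d)$ stages, each using $O(\log^2d)$ full gradients, for a total of $O(n\log^3d)$ queries. $\square$
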